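\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,tikz}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{df}[thm]{Definition}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The limit shape of the automatic structure function\\ for linearly many states}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix an alphabet of $b\ge2$ letters and $0<p<1/2$. We prove that the structure function for nondeterministic automatic complexity satisfies $h_x([pn])\sim F(p)\,n/\log_b n$, both for the worst word of length $n$ and for almost all words, where $F$ is the polygon through the points $(1/d,\log_b d)$, $d=2,3,\dots$. So Kjos-Hanssen's upper envelope $\tilde h$ vanishes on $(0,1/2]$, and on the scale $n/\log_b n$ the structure function jumps at $p=1/2$.
\end{abstract}

\section{Introduction}

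The automatic complexity of Shallit and Wang \cite{SW} measures a word by the number of states an automaton needs to tell it apart from all other words of its length. Kjos-Hanssen \cite{KH15} allowed the automaton to accept further words, and recorded the resulting trade-off in an analogue of Kolmogorov's structure function \cite{VV}. We determine this trade-off asymptotically when the number of states is a fixed fraction $p<1/2$ of the length.

Throughout, $\Sigma$ is a fixed alphabet of $b\ge2$ letters, $\log=\log_b$, and $[\cdot]$ rounds to the nearest integer. Nondeterministic finite automata (NFAs) have no $\epsilon$-transitions.

\begin{df}[Vereshchagin; see \cite{KH15}]
For $x\in\Sigma^n$, let $S_x$ be the set of integer pairs $(q,m)$ such that some NFA with at most $q$ states accepts $x$ and accepts at most $b^m$ words of length $n$. The \emph{structure function} of $x$ and its \emph{dual} are
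\[
h_x(q)=\min\{m:(q,m)\in S_x\},\qquad h_x^*(m)=\min\{q:(q,m)\in S_x\}.
\]
\end{df}

\begin{thm}[Hyde; see \cite{HK}]\label{hyde}
Every $x\in\Sigma^n$ has $h_x(\lfloor n/2\rfloor+1)=0$.
\end{thm}

For fewer states, the main theorem of \cite{KH15} bounds the upper envelope
\[
\tilde h(p)=\limsup_{n\to\infty}\max_{|x|=n}\frac{h_x([pn])}{n}.
\]

\begin{thm}[Kjos-Hanssen \cite{KH15}]\label{old}
Let $b=2$ and $\kappa=2\log_2(2+\sqrt3)$, and let $\mathcal H$ be the binary entropy function. Then
\[
\tilde h(p)\le\begin{cases}
1-p,&0\le p\le 1/(\kappa-1),\\
2-\kappa p,&1/(\kappa-1)\le p\le\sqrt3/4,\\
\mathcal H(1/2-p),&\sqrt3/4\le p\le1/2.
\end{cases}
\]
\end{thm}

Numerical evidence suggested that this was nearly sharp. Theorem \ref{main} shows that for $0<p<1/2$ the true order of $\max_x h_x([pn])$ is $n/\log n$, and gives the leading constant.

\paragraph{Earlier work.}
Kjos-Hanssen \cite{KH19} compared $h_x$ with the variant that counts accepting paths instead of words. In \cite{KH21} he raised the problem of describing the structure function of a random word, and showed that almost all words need $(1/2-o(1))n$ states if only one accepting path is allowed. Chen, Kjos-Hanssen, Koswara, Richter and Stephan \cite{CKKRS} proved the same when only one accepted word is allowed. Corollary \ref{dual} extends this from one word to $2^{n/\log n}$ words, and shows that the base $2$ cannot be increased.

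Several of our tools have earlier sources. Exchanging and moving loops, as in \cite{KH21,CKKRS}, underlies Steps 1 and 2 of Lemma \ref{narrow}. Blocks of length about $\log n$ and sums of the form $\sum d\log d$ are familiar from Lempel--Ziv coding and Ziv's inequality \cite[Chapter 13]{CT}. For counting walks by the entropy of a stationary random walk, see \cite{AHL,BR}. Lemma \ref{decomp} uses region growing \cite{LR} and the usual potentials for minimum-cost flows.

\section{Basic properties}

Write $\mathcal H(u)=-u\log_2u-(1-u)\log_2(1-u)$, and let $H$ denote Shannon entropy in base $b$. We use the following standard facts \cite{CT}.
\begin{itemize}
\item (Fano) If $\Pr(Y\ne Y')=\varepsilon$, and $Y$ has at most $m$ possible values once $Y'$ is given, then $H(Y\mid Y')\le\mathcal H(\varepsilon)+\varepsilon\log m$.
\item (Pinsker) A distribution on $d$ points with entropy $\log d-\eta$ is within $\ell^1$-distance $\sqrt{2\eta\ln b}$ of the uniform one.
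\item For $u\le1/2$, a Hamming ball of radius $us$ in $\{0,1\}^s$ has at most $2^{\mathcal H(u)s}$ points.
\end{itemize}

Graphs are directed and may have loops and parallel edges. Walks and cycles are directed. A set of edges is \emph{balanced} if each vertex $v$ has the same in-degree and out-degree $d(v)$ in it. The components of a balanced graph are strongly connected.

A \emph{transition system} of a balanced graph consists of a bijection from the in-edges to the out-edges at each vertex. It is a permutation of the edges whose orbits are closed trails. If the graph is connected and there are several orbits, then two of them meet at a vertex. Exchanging two values of the bijection there, which we call a \emph{switch}, merges them.

\begin{thm}[BEST theorem \cite{BEST}]\label{BEST}
The number of Euler circuits of a connected balanced graph is $\prod_v(d(v)-1)!$ times the number of spanning arborescences with a given root. In particular it is at least $\prod_v(d(v)-1)!$.
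\end{thm}

From now on $n$ is large, and
\[
L=\lceil\log n\rceil,\qquad K=L+\lceil2\log L\rceil,\qquad k=\lceil(\log L)^2\rceil,\qquad\Lambda=L^{14}.
\]
Thus $K\sim\log n$, and every fixed power of $k$ is $o(L)$. The \emph{positions} of $x=x_0\cdots x_{n-1}$ are $0,\dots,n-1$. For $t\le n-j$, the \emph{$j$-factor at $t$} is $x_t\cdots x_{t+j-1}$.

\begin{df}
A word $x\in\Sigma^n$ is \emph{typical} if it has the following properties.
\begin{enumerate}
\item[(T1)] It has at least $n-n/L$ different $K$-factors.
\item[(T2)] For every coloring of the positions with at most $n/L^2$ color changes between consecutive positions, at most $n/k$ positions $t$ lie in a color class that has size at most $L^{200}$ and contains some $t'<t$ with the same $k$-factor as $t$.
\end{enumerate}
\end{df}

\begin{lem}\label{typical}
The proportion of typical words in $\Sigma^n$ tends to $1$.
\end{lem}
\begin{proof}
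Choose $x$ uniformly. If each of $m$ distinct positions is required to carry the same letter as a specified earlier position, then all requirements hold with probability $b^{-m}$, as we see by revealing $x$ from left to right. So the expected number of positions repeating an earlier $K$-factor is at most $n^2b^{-K}\le n/L^2$. Markov's inequality gives (T1) with probability $1-O(1/L)$.

If (T2) fails, some $s=\lceil n/k^2\rceil$ offending positions are congruent modulo $k$, so their $k$-factors occupy disjoint intervals. Up to renaming colors there are $n^{O(n/L^2)}=b^{O(n/L)}$ colorings. There are at most $\binom ns\le(3k^2)^s$ choices of the positions $t$, and then at most $L^{200s}$ choices of their partners $t'$. The probability of failure is therefore at most
\[
b^{O(n/L)}\left(3k^2L^{200}b^{-k}\right)^s.
\]
This tends to $0$, since $k/\log L\to\infty$ and $n/L=o(s)$.
\end{proof}

\section{Sharp bounds on the structure function}

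\begin{df}
Let $F$ be the function on $(0,1/2]$ with $F(1/d)=\log d$ for $d=2,3,\dots$ that is linear between consecutive such points.
\end{df}

\begin{thm}[Main Theorem]\label{main}
Fix $b\ge2$ and $0<p<1/2$. As $n\to\infty$, with error terms depending only on $b$ and $p$,
\begin{align*}
\text{(a)}\quad h_x([pn])&\le(F(p)+o(1))\frac n{\log n}\quad\text{for every }x\in\Sigma^n,\\
\text{(b)}\quad h_x([pn])&\ge(F(p)-o(1))\frac n{\log n}\quad\text{for every typical }x\in\Sigma^n.
\end{align*}
\end{thm}

By Lemma \ref{typical}, the two bounds match for almost all words and for the maximum over all words. For example, almost every binary word has $h_x([n/4])\sim2n/\log_2n$. Part (a) and monotonicity replace Theorem \ref{old} by
\[
\tilde h(p)=0\qquad(0<p\le1/2).
\]
Our proof of (a) counts paths, so Theorem \ref{main} also holds for the path-counting structure function of \cite{KH19}.

\begin{figure}[ht]
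\centering
\begin{tikzpicture}[x=11cm,y=1cm]
\draw[->] (0,0)--(0.68,0) node[right]{$p$};
\draw[->] (0,0)--(0,3.7);
\foreach \y in {1,2,3} \draw (0.005,\y)--(-0.005,\y) node[left]{$\y$};
\foreach \x/\d in {0.5/2,0.3333/3,0.25/4,0.125/8}
  \draw (\x,0.06)--(\x,-0.06) node[below]{$\frac1{\d}$};
\draw[very thick] (0.5,1)--(0.3333,1.585)--(0.25,2)--(0.2,2.322)--(0.1667,2.585)
 --(0.1429,2.807)--(0.125,3)--(0.1111,3.170)--(0.1,3.322)--(0.0909,3.459);
\draw[dashed] (0.5,0)--(0.5,1);
\draw[very thick] (0.5,0)--(0.65,0);
\end{tikzpicture}
\caption{The limit of $h_x([pn])\log_2n/n$ for typical binary words. By Theorem \ref{hyde} it is $0$ for $p>1/2$. The width of the transition at $1/2$ is not determined here.}
\end{figure}

\begin{cor}\label{dual}
Fix $c\ge0$. Uniformly for typical $x\in\Sigma^n$, and also for the maximum over $x\in\Sigma^n$,
\[
\frac{h_x^*([cn/\log n])}{n}\longrightarrow
\begin{cases}1/2,&c\le\log2,\\ F^{-1}(c),&c>\log2.\end{cases}
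\]
\end{cor}
\begin{proof}
We have $h_x^*(m)\le q$ iff $h_x(q)\le m$, and $F$ is a continuous decreasing bijection onto $[\log2,\infty)$. Apply Theorems \ref{hyde} and \ref{main}.
\end{proof}

The polygon has a simple explanation. A state visited $d$ times offers $d$ continuations, and for a typical word these mostly differ within $K$ letters. This suggests $\log d$ units of entropy for every $K$ letters, with corners in $F$ because $d$ is an integer. The difficulty is to splice the continuations into accepting walks of length exactly $n$. Theorem \ref{hyde} shows that this can be impossible even when the average state is visited about twice. We treat automata with and without a short cycle by different methods.

\section{Proof of Theorem \ref{main}}

Fix the integer $a\ge2$ with $1/(a+1)<p\le1/a$.

\subsection{The upper bound}

Write $p=\lambda/a+(1-\lambda)/(a+1)$ with $0<\lambda\le1$. Let $\ell=\lfloor\log(n/L^3)\rfloor$ and $r=\lfloor n/\ell\rfloor$. Cut $x$ into blocks of length $\ell$, numbered $0,\dots,r-1$, and a shorter remainder. Choose a sequence $d_j\in\{a,a+1\}$ of period $L$ that equals $a$ on exactly $\lfloor\lambda L-\sqrt L\rfloor$ residues.

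For each residue $j$ modulo $L$ and each word of length $\ell$, divide the blocks with that residue and that content into groups of size $d_j$, with at most one smaller group. Start from the automaton with states $0,\dots,n$ that reads $x$ along a path. Whenever blocks $j$ and $j'$ are in the same group, identify the states $j\ell+s$ and $j'\ell+s$ for $1\le s\le\ell$. Each group becomes a chain of $\ell$ states. The resulting NFA accepts $x$, and its number of states is at most
\[
\ell\sum_{j<r}\frac1{d_j}+\ell Lb^\ell+\ell\le pn-\Omega(n/\sqrt L)+O(n/L)\le[pn].
\]
Only the last state of a chain can have more than one outgoing transition. For a chain of residue $j$ it has at most $d_j$, each leading to the first state of a chain of residue $j+1$ or into the remainder. Hence at most $\prod_{j<r}d_j$ paths of length $n$ leave the initial state. Since
\[
\sum_{j<r}\log d_j=\bigl(\lambda\log a+(1-\lambda)\log(a+1)+o(1)\bigr)r=(F(p)+o(1))\frac n{\log n},
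\]
part (a) follows.

\subsection{The graph of an accepting run}

Let $x$ be typical, and fix an accepting run on $x$ of an NFA with at most $[pn]$ states. Split each visited state into as few copies as possible so that each copy is visited at most $L$ times. Let $v_0,\dots,v_n$ be the resulting sequence of copies. Let $G$ be the graph on these copies that has, for each position $t$, a separate edge $t$ from $v_t$ to $v_{t+1}$ labeled $x_t$. It has $q\le pn+o(n)\le n$ vertices. We identify positions with edges, and say that $t$ \emph{lies at} $v_t$.

Let $N$ be the number of words spelled by walks of length $n$ from $v_0$ to $v_n$ in $G$. The NFA accepts all of them, so it suffices to prove
\begin{equation}\label{goal}
K\log N\ge F(p)n-o(n).
\end{equation}

For a set $J$ of edges, let $d_J(v)$ be the number of them leaving $v$, and put
\[
\Phi(J)=\sum_vd_J(v)\log d_J(v).
\]
Let $u\mapsto\alpha-\beta u$ be the line through $(1/a,\log a)$ and $(1/(a+1),\log(a+1))$, so that $F(p)=\alpha-\beta p$. By convexity of $\log(1/u)$ we have $\log d\ge\alpha-\beta/d$ for every integer $d\ge1$. Taking $d=1$ gives $\beta\ge\alpha>0$. Multiplying by $d$ and summing gives
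\begin{equation}\label{line}
\Phi(J)\ge\alpha|J|-\beta q'\quad\text{if $J$ lies at no more than $q'$ vertices.}
\end{equation}

\begin{lem}\label{labels}
Let $J\subseteq A$ be sets of edges of a graph, and let $y$ be a function on $A$ that is injective on $J$. Let $H_v$ be the entropy of $y(e)$ for $e$ uniform among the edges of $A$ leaving $v$. Then $\sum_vd_A(v)H_v\ge\Phi(J)$.
\end{lem}
\begin{proof}
Conditioning on whether $e\in J$ gives $H_v\ge\frac{d_J(v)}{d_A(v)}\log d_J(v)$.
\end{proof}

\subsection{Graphs with no short cycle}

We first rearrange the edges of the run at random, which preserves its length and endpoints. We then keep only the distribution of the edge used at each time, and build from these distributions a random walk of large entropy.

\begin{lem}\label{girth}
If $G$ has no cycle of length less than $\Lambda$, then \eqref{goal} holds.
\end{lem}
\begin{proof}
Add a path of length $\Lambda$ from $v_n$ to $v_0$ through new vertices, with arbitrary labels. The resulting graph $\bar G$ is connected and balanced, has degrees $d(v)\le L$, and has no cycle shorter than $\Lambda$. Number its edges modulo $\bar n=n+\Lambda$, so that edge $e$ goes from $v_e$ to $v_{e+1}$.

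\emph{Step 1: a random Euler circuit.}
Choose a transition system $\tau$ of $\bar G$ uniformly. It has at most $\bar n/\Lambda$ orbits. Merge them by switches, following a fixed rule, to get a system $\tau'$ with one orbit that differs from $\tau$ on at most $2\bar n/\Lambda$ edges. List this orbit as $(E_t)_{t\bmod\bar n}$, with $E_{t+1}=\tau'(E_t)$ and with the added path at times $n,\dots,\bar n-1$. Then $E_0,\dots,E_{n-1}$ is a walk from $v_0$ to $v_n$ in $G$. Let $V_t$ be the tail of $E_t$, and put
\[
\nu_t(e)=\Pr(E_t=e),\qquad\rho_t(v)=\Pr(V_t=v)/d(v).
\]
We claim that
\begin{equation}\label{flat}
\sum_{t,e}|\nu_t(e)-\rho_t(v_e)|+\sum_{t,e}|\nu_{t-1}(e-1)-\rho_t(v_e)|=O(n/L^3).
\end{equation}

Let $I$ be a uniform time modulo $\bar n$, independent of $\tau$. Then $E_I$ is a uniform edge independent of $\tau$. Set $T=L^7$ and $\gamma=\mathbb E\log d(V_I)$, and compare
\[
Y=(\tau^iE_I)_{i=0}^T\qquad\text{and}\qquad Y'=(E_{I+i})_{i=0}^T.
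\]
Given $\tau$, each $\tau^iE_I$ is uniform, so $\Pr(Y\ne Y')\le2T/\Lambda=2/T$. As $T<\Lambda$, the walk $Y$ consults $\tau$ at $T$ different vertices. Each of its steps is therefore uniform among the available out-edges, given the past, and $H(Y)=\log\bar n+T\gamma$. Given $Y'$ there are at most $L^T$ possibilities for $Y$, so Fano's inequality yields $H(Y')\ge H(Y)-O(\log L)$. On the other hand, the chain rule gives
\[
H(Y')\le H(I,E_I)+\sum_{i=1}^TH(E_{I+i}\mid I+i,V_{I+i})\le2\log\bar n+T\,H(E_I\mid I,V_I).
\]
Hence $H(E_I\mid I,V_I)\ge\gamma-O(L^{-6})$. The same bound holds for $H(E_{I-1}\mid I,V_I)$, because $H(I,E_{I-1})=H(I,E_I)$ and each of $E_{I-1}$ and $E_I$ determines $V_I$.

Given $I=t$ and $V_I=v$, the edge $E_I$ ranges over the $d(v)$ edges $e$ with $v_e=v$, and $E_{I-1}$ ranges over the corresponding edges $e-1$. The inequalities of Pinsker and Jensen now give \eqref{flat}.

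\emph{Step 2: following $x$.}
For $0<t<n$, couple $\nu_{t-1}$ and $\nu_t$ as follows. Give each pair $(e-1,e)$ the mass $\min(\nu_{t-1}(e-1),\nu_t(e))$. At each vertex the remaining incoming and outgoing masses are equal, and we match them arbitrarily. These couplings define a Markov chain $E'_0,\dots,E'_{n-1}$ with marginals $\nu_t$. It is a walk from $v_0$ to $v_n$ in $G$, and by \eqref{flat},
\[
\sum_{0<t<n}\Pr(E'_t\ne E'_{t-1}+1)=O(n/L^3).
\]

Let $V'_t$ be the tail of $E'_t$. For $t\le n-K$ let $Z_t$ be the word spelled by $E'_t,\dots,E'_{t+K-1}$. Let $y(e)$ be the word spelled by $e,\dots,e+K-1$ in $\bar G$. Conditionally on $V'_t$, couple $E'_t$ optimally with a uniform out-edge $U_t$ of $V'_t$ in $\bar G$. By \eqref{flat}, $\sum_t\Pr(U_t\ne E'_t)=O(n/L^3)$. So the numbers $\varepsilon_t=\Pr(Z_t\ne y(U_t))$ have sum $O(n/L^2)$, and by concavity $\sum_t(\mathcal H(\varepsilon_t)+K\varepsilon_t)=o(n)$.

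Define $H_v$ as in Lemma \ref{labels}, with $A$ the edge set of $\bar G$. Fano's inequality and the identity $\sum_{t\bmod\bar n}\Pr(V_t=v)=d(v)$ give
\[
\sum_{t=0}^{n-K}H(Z_t\mid V'_t)\ge\sum_{t=0}^{n-K}H(y(U_t)\mid V'_t)-o(n)\ge\sum_vd(v)H_v-o(n),
\]
since the omitted times contribute at most $K(K+\Lambda)$. By (T1), $y$ is injective on a set of $n-o(n)$ positions. By Lemma \ref{labels} and \eqref{line}, the right side is at least $F(p)n-o(n)$.

\emph{Step 3: splicing.}
Fix $0\le r<K$ and cut time at $0$ and at $r,r+K,r+2K,\dots$. Generate a walk from $v_0$ piece by piece. If it is at $v$ at a cutting time $t$, draw the next piece from the law of the corresponding piece of $E'$ given $V'_t=v$, independently of the past. By induction each piece has the same law as in $E'$, so the walk stays in $G$ and reaches $v_n$ at time $n$. The chain rule, applied to the word it spells, shows that
\[
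\log N\ge\sum_{\substack{0\le t\le n-K\\ t\equiv r\ (\mathrm{mod}\ K)}}H(Z_t\mid V'_t).
\]
Summing over $r$ proves \eqref{goal}.
\end{proof}

\subsection{Graphs with a short cycle}

For the rest of the proof, $G$ has a cycle of length $g<\Lambda$ through a vertex $z$. We may assume that
\begin{equation}\label{few}
\log N\le F(p)n/K,
\end{equation}
since otherwise \eqref{goal} holds. The cycle lets us lengthen walks that arrive early.

\begin{lem}\label{pad}
Let $n'\le n$ and $n'\equiv n\pmod g$. If the walks of length $n'$ from $v_0$ to $v_n$ through $z$ spell $S$ different words, then $N\ge S/(n+1)$.
\end{lem}
\begin{proof}
At least $S/(n+1)$ of the words are spelled by walks that are at $z$ at one common time. Insert $(n-n')/g$ copies of the cycle at that time.
\end{proof}

Cut the run at times $0=t_0<\dots<t_L=n$ into $L$ \emph{segments} of length at most $\lceil n/L\rceil$. Let $\ell_i$ be the least length of a walk from $v_{t_i}$ to $v_{t_{i+1}}$ whose length is congruent to $t_{i+1}-t_i$ modulo $g$. To \emph{shorten} segment $i$ is to replace it by such a walk of length $\ell_i$. The time saved, a multiple of $g$, is the \emph{slack} of the segment. The total slack is $\sigma=n-\sum_i\ell_i$.

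The next lemma shows that $G$ consists essentially of small pieces and of a balanced set whose size is bounded by the slack. A vertex partition \emph{cuts} an edge if the ends of the edge lie in different parts. The \emph{boundary} of a vertex set is the number of edges with exactly one end in it. Let $\dist$ be directed distance in $G$, and put $D=\lceil n/\Lambda^2\rceil$.

\begin{lem}\label{decomp}
There are a vertex partition cutting at most $6n/\Lambda$ edges and a balanced edge set $A$ with the following properties. Call a vertex \emph{wide} if its part has more than $\Lambda^{14}$ vertices, and \emph{narrow} otherwise.
\begin{enumerate}
\item[(i)] $|A|\le\sigma+7n/\Lambda$.
\item[(ii)] If $u$ and $v$ are in the same component of $A$, then $\dist(u,v)\le3D$.
\item[(iii)] All but at most $7n/\Lambda$ of the edges with a wide tail belong to $A$ and have a wide head.
\end{enumerate}
\end{lem}
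\begin{proof}
Call a function $\phi$ from the vertices to $\{0,\dots,n\}$ a \emph{height} if it increases by at most $1$ along each edge. Along the run it rises by at most $n$ and falls by at most $2n$ in total. So if $c(s)$ is the boundary of $\{\phi\le s\}$, then
\begin{equation}\label{coarea}
\sum_{s\in\mathbb Z}c(s)\le3n.
\end{equation}

\emph{Step 1: accounting for the slack.}
Let $B=\Lambda^3$. Given a height, choose a residue class modulo $B$ on which $\sum c(s)\le3n/B$. Divide $\mathbb Z$ into intervals by cutting after each $s$ in this class for which $c(s)\le B$, and call the preimages of the intervals \emph{slabs}. Each slab has boundary at most $2B$, and at most $3n/B$ edges are cut.

At most $3n/B^2$ members of the class were skipped, so the intervals longer than $B$ cover at most $6n/B$ integers. The intervals of length $B$ whose slabs have more than $B^2$ vertices cover at most $n/B$ integers. Thus all but $7n/B$ integers belong to intervals whose slabs have at most $B^2=\Lambda^6$ vertices.

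For $0\le i<L$ and $r$ modulo $g$, let $\delta_i(v,r)$ be the least length congruent to $r$ of a walk from $v_{t_i}$ to $v$. Replace this value by $n$ if it is larger or undefined. Each edge $u\to v$ satisfies $\delta_i(v,r+1)\le\delta_i(u,r)+1$. Hence for each $j\le g$, the $j$th smallest of the $g$ numbers $\delta_i(v,r)$ is a height as a function of $v$. Let $\mathcal P_1$ be the common refinement of the slab partitions of these $gL\le\Lambda^2$ heights. It cuts at most $3n/\Lambda$ edges, and each part has boundary at most $2\Lambda^5$.

As $t$ goes from $t_i$ to $t_{i+1}$, the number $\delta_i(v_t,t-t_i)$ goes from $0$ to $\ell_i$ and rises by at most $1$ per step. So it takes each value $0,\dots,\ell_i-1$ at some $t\in[t_i,t_{i+1})$. Except for at most $7gn/B$ of these values, $v_t$ is then in a slab with at most $\Lambda^6$ vertices. Summing over $i$, we find that at most $\sigma+7n/\Lambda$ positions lie in parts of $\mathcal P_1$ with more than $\Lambda^6$ vertices.

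\emph{Step 2: bounding distances.}
Start afresh from the trivial partition. Suppose a part contains a whole walk from $u$ to $v$, where $\dist(u,v)>3D$. Apply \eqref{coarea} to $\phi=\min(n,\dist(u,\cdot))$ to find $s\in[D,2D)$ with $c(s)\le3\Lambda^2$. Split that part according to whether $\phi\le s$. On the walk $\phi$ takes all values $0,\dots,3D$, so both new parts have at least $D$ vertices. The process therefore stops after at most $\Lambda^2$ splits, with a partition $\mathcal P_2$ that cuts at most $3\Lambda^4$ edges.

Call the parts of the common refinement of $\mathcal P_1$ and $\mathcal P_2$ \emph{cells}. Each cell has boundary less than $\Lambda^6$, and at most $4n/\Lambda$ edges are cut.

\emph{Step 3: balancing.}
For each cell $C$ with more than $\Lambda^6$ vertices, let $A_C$ be a largest balanced set of edges inside $C$, and let $R_C$ consist of the other edges inside $C$. Put $A=\bigcup A_C$. Steps 1 and 2 give (i) and (ii).

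The set $R_C$ contains no cycle. The sum of its positive excesses of out-degree over in-degree is at most one more than the boundary of $C$. Hence $R_C$ is a union of at most $\Lambda^6$ edge-disjoint paths.

Form an auxiliary graph on $C$ from the edges of $R_C$, with weight $1$, and the reversed edges of $A_C$, with weight $-1$. It has no cycle of positive weight: adding the $R_C$-edges of such a cycle to $A_C$ and removing its $A_C$-edges would give a larger balanced set. Let $\chi(v)\in[0,|C|)$ be the largest weight of an auxiliary walk, possibly empty, ending at $v$. Then $\chi$ increases by at least $1$ along edges of $R_C$, and by at most $1$ along edges of $A_C$. Its increments over $A_C$ sum to zero. So the absolute increments of $\chi$ over all edges inside $C$ sum to at most $\Lambda^6|C|+2|A_C|$.

Subdivide each such $C$ by grouping the values of $\chi$ into intervals of length $\Lambda^7$. Averaging over the offset of the intervals shows that this can be done by cutting at most $(\Lambda^6+2)n/\Lambda^7\le2n/\Lambda$ further edges in all. This is the final partition.

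A part of $C$ contains at most $\Lambda^6\Lambda^7$ edges of $R_C$. There are at most $n/\Lambda^{14}$ wide parts, and each comes from such a cell $C$. Together they contain at most $n/\Lambda$ edges outside $A$. Adding the cut edges gives (iii).
\end{proof}

Let $q_0$ be the number of narrow vertices, and $n_0$ the number of positions lying at them. At narrow vertices the continuations mostly differ within only $k$ letters, which makes repeated visits expensive.

\begin{lem}\label{narrow}
Under assumption \eqref{few}, we have $n_0\le2q_0+o(n)$. If also $\sigma\ge n/k$, then $n_0\le q_0+o(n)$.
\end{lem}
\begin{proof}
Color each position $t$ by the part containing $v_t$. There are at most $6n/\Lambda$ color changes, and a narrow part gives a class of size at most $L\Lambda^{14}=L^{197}$. By (T2), all but $o(n)$ of the $n_0$ positions form a set $J\subseteq[0,n-k]$ in which positions at the same vertex have different $k$-factors. In each step below we contradict \eqref{few} by showing that $\log N=\Omega(n/k^5)$.

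\emph{Step 1: short returns.}
Suppose more than $n/k$ positions $t\in J$ have a partner $t+j\in J$ at the same vertex with $0<j<k$. Among them we can choose $2s$ positions, where $s=\lfloor n/(4k^3)\rfloor$, that share the value of $j$ and are congruent modulo $2k$. The intervals $[t,t+j+k)$ are then disjoint. Each begins with a closed walk of length $j$. Omit any $s$ of these closed walks from the run and double the other $s$. The length remains $n$.

Different choices give different words. Indeed, at the first closed walk where two choices differ, one word continues with $y$ and the other with $uuy$, where $u$ is the label of the closed walk and $y$ is the $k$-factor at $t+j$. If $y$ were a prefix of $uuy$, it would be a prefix of $uuu\cdots$ and hence of $uy$. The $k$-factors at $t$ and $t+j$ would then agree. So $N\ge\binom{2s}s\ge2^s$, a contradiction.

After deleting at most $n/k$ positions from $J$, we may therefore assume that its positions at any one vertex are at least $k$ apart.

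\emph{A contraction.}
Suppose we have a walk $W$ from $v_0$ to $v_n$ and some disjoint tuples of times on it. Assume that all these times are at least $k$ apart, and that the times within a tuple are visits to one vertex followed by different words of length $k$. Cut $W$ at these times. Let $\Gamma$ be the graph with a node for each tuple, one node $o$ for both ends of $W$, and an arc for each piece of $W$. It is connected and balanced.

A \emph{tour} is a walk in $\Gamma$ from $o$ to its first return to $o$. A tour expands to a walk from $v_0$ to $v_n$ in $G$, and we measure lengths after this expansion. Different tours spell different words, because the arcs leaving a tuple have labels that differ within their first $k$ letters. Every Euler circuit of $\Gamma$ is a tour of the same length as $W$.

\emph{Step 2: triples.}
Suppose $J$ contains at least $n/k$ disjoint triples, each lying at one vertex. A triple comes within distance less than $k$ of fewer than $6k$ others. So we can greedily select $s\ge n/(6k^2)$ triples to which the contraction applies, with $W$ the original run. Theorem \ref{BEST} gives $N\ge2^s$, a contradiction. A maximal family of triples leaves at most two positions at each vertex, so $|J|\le2q_0+3n/k$. This proves the first claim.

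\emph{Step 3: pairs.}
Let $\sigma\ge n/k$, and suppose $J$ contains at least $n/k$ disjoint pairs, each lying at one vertex. Discard the at most $kL$ pairs that have a $k$-factor not contained in a single segment. Distribute the segments greedily among four classes, each of total slack at least $\sigma/4-\lceil n/L\rceil\ge n/(5k)$. Set aside a class containing a visit to $z$. One of the other three classes meets at most two thirds of the pairs, and we shorten all its segments.

The resulting walk $W$ visits $z$. Its length is at most $n-n/(5k)$ and is congruent to $n$ modulo $g$. At least $n/(4k)$ pairs survive in $W$ with their $k$-factors. Greedily select $s\ge n/(16k^2)$ of them to which the contraction applies. Then $\Gamma$ has $2^s$ transition systems.

Suppose first that each of these has at most $s/10+1$ orbits. Then each is within $s/10$ switches of an Euler circuit, so there are at least $2^{s-\mathcal H(1/10)s}\ge2^{s/2}$ Euler circuits. By Lemma \ref{pad} this contradicts \eqref{few}.

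Otherwise $\Gamma$ has more than $s/10$ arc-disjoint closed trails avoiding $o$. Their total length is at most $n$, so at least $s/20$ of them have length at most $20n/s\le320k^2$. Thus $\Omega(n/k^4)$ of them have a common length $j\le320k^2$. Put $m=g\lfloor n/(gk^5)\rfloor$ and fix $2m$ trails of length $j$. Splice an extra copy of any $m$ of them into the tour $W$. This gives $\binom{2m}m\ge2^m$ tours, which are different because their arc multiplicities differ. The added length $mj$ is a multiple of $g$ and is at most $n/(5k)$. Again Lemma \ref{pad} contradicts \eqref{few}.

So a maximal family of pairs has fewer than $n/k$ members, and $|J|\le q_0+2n/k$.
\end{proof}

It remains to spend the slack inside $A$.

\begin{lem}\label{short}
If $G$ has a cycle of length less than $\Lambda$, then \eqref{goal} holds.
\end{lem}
\begin{proof}
We keep assumption \eqref{few}. If $\sigma<n/k$, then Lemma \ref{decomp}(i) and (iii) give $n_0=n-o(n)$. Lemma \ref{narrow} then gives $n\le2pn+o(n)$, contrary to $p<1/2$. Hence $\sigma\ge n/k$, and so $n_0\le q_0+o(n)$.

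By Lemma \ref{decomp}(iii), for all but $K(7n/\Lambda+1)=o(n)$ positions $t$ at wide vertices, the edges $t,\dots,t+K-1$ all exist and belong to $A$. By (T1) there is a set $J$ of at least $n-q_0-o(n)$ such positions with different $K$-factors. It lies at no more than $q-q_0$ vertices. From \eqref{line} and $\beta\ge\alpha$ we get
\begin{equation}\label{wide}
\Phi(J)\ge\alpha(n-q_0)-\beta(q-q_0)-o(n)\ge F(p)n-o(n).
\end{equation}

Choose a transition system $\tau$ of $A$ with $\tau(e)=e+1$ whenever both $e$ and $e+1$ are in $A$. Let $y(e)$ be the word spelled by $e,\tau e,\dots,\tau^{K-1}e$. Then $y$ is injective on $J$. By Lemma \ref{labels}, the edge set $A'$ of some component of $A$ satisfies
\[
\frac1{|A'|}\sum_vd_{A'}(v)H_v\ge\theta:=\frac{\Phi(J)}{|A|}.
\]
Let $j$ be the largest integer with $g(jK+3D)\le\sigma-2\lceil n/L\rceil$. Then $gjK=\sigma-O(n/L)$. Since $\sigma\ge n/k$, Lemma \ref{decomp}(i) gives $gjK\ge(1-o(1))|A|$.

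Start at a vertex $v$ chosen with probability $d_{A'}(v)/|A'|$. Repeat the following $j$ times: choose a uniform out-edge $e\in A'$ of the current vertex, and traverse $e,\tau e,\dots,\tau^{K-1}e$. Since $\tau^K$ permutes $A'$, the starting distribution is stationary. The word read in each round thus has conditional entropy at least $\theta$ given the preceding walk. So at least $b^{j\theta}$ words occur.

At least $b^{j\theta}/n^2$ of these words are spelled by walks with a common first vertex $u$ and a common last vertex. By Lemma \ref{decomp}(ii), we can return to $u$ along one fixed path of length at most $3D$. Concatenating $g$ of the resulting closed walks gives at least $(b^{j\theta}/n^2)^g$ words. They are spelled by closed walks at $u$ of one common length, which is divisible by $g$ and is at most $\sigma-2\lceil n/L\rceil$.

Keep one segment of the run that visits $u$ and one that visits $z$, and shorten all the others. This saves a multiple of $g$ that is at least $\sigma-2\lceil n/L\rceil$. Insert the closed walks at a fixed visit to $u$. By Lemma \ref{pad},
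\[
K\log N\ge gjK\theta-O(gKL)\ge(1-o(1))\Phi(J)-o(n).
\]
Together with \eqref{wide}, this is \eqref{goal}.
\end{proof}

Lemmas \ref{girth} and \ref{short} cover all graphs $G$, so part (b) of Theorem \ref{main} is proved as well.

\end{document}
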